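# Learning the Graph Before Tracking: A Sharp Threshold on Ramanujan Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Tracking on a graph of binary sensors needs no sensor coordinates, but it needs the graph. We ask how long $N$ sensors with false detections must watch one randomly walking object in order to learn it. We consider vertex-transitive, non-bipartite Ramanujan graphs of fixed degree $d\ge3$ and growing girth, on which $O(N^2\log N)$ time steps always suffice. Whether the exponent 2 can be lowered depends on the signal-to-noise ratio $\chi$ of a sensor and on two explicit thresholds $\chi_s<\chi_c$. Below $\chi_s$ no method lowers it, and above $\chi_c$ a polynomial-time local search does. Between them an exhaustive search lowers it, but two lower bounds hold. No group containing less than a fixed fraction of the sensors can lower it using its own records, and no statistical query learner with windows of length $N^{o(1)}$ can lower it using $\exp(N^{o(1)})$ queries. For the simple random walk, $\chi_s=d-2$, while $\chi_c\sim d^{3/2}/2$ for large $d$. On the toroidal grid, the local search lowers the exponent for every $\chi>0$.**

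## I. Introduction

A sensor network is often deployed with no reliable record of where its nodes are. Oh and Sastry [1] showed that such a network can still track a moving object. They model the object as a Markov chain on the passage connectivity graph of the sensors and estimate its trajectory with a distributed Viterbi algorithm. Each node needs only its own readings, messages from its neighbors, and the local model parameters.

The need for localization is thus replaced by the need to know the graph. It is proposed in [1] that the parameters be learned from past data by the Baum-Welch method [2], and they are still treated as known when false detections are later added. But false detections change the cost of learning. Without them, two consecutive detections at different sensors reveal an edge. With them, a constant fraction of the $N$ sensors fires at every step. Over $T$ steps, an edge adds order $T/N$ to the correlation of its endpoints, against fluctuations of order $\sqrt T$. Pairwise correlation therefore needs about $N^2$ steps. One may hope to do better by using several readings to guess where the object is, as Baum-Welch does.

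Network topology has been estimated by correlation [3] and by expectation maximization [4], with experimental evaluation. The limits of detecting and tracking a random walk in noise are studied in [5], [6], [7], where the graph is known. Lower bounds for learning hidden Markov models are given in [8], by reduction from noisy parity, and in [9], for graphs of polynomial degree with a small output alphabet. Those bounds do not apply here, since our degree is bounded and each state has its own sensor with known statistics. We know of no earlier sharp threshold for local or efficient learning in this model.

In this paper, we find such a threshold for Ramanujan graphs. It comes from one operator, which records where two independent copies of the object meet on the infinite regular tree. Its row sum determines when subquadratic learning is possible at all. Its spectral norm, which is strictly smaller, determines when subquadratic learning is possible from local records, or from polynomially many statistical queries [10], [11] on short windows. Between the two thresholds, subquadratically many steps determine the graph, but neither kind of learner can find it.

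Several of our tools are standard. Expressing a second moment through the meetings of two paths is a method from directed polymers [12] and path detection [13]. Passing from average correlations to query lower bounds follows [11]. The difference between the two norms goes back to Kesten [14], and it also separates global from local survival of branching random walks [15].

Section II states the model and Section III gives the algorithms. The two lower bounds are in Sections IV and V, and Section VI evaluates the thresholds. The theorems are proved in the Appendix.

## II. Problem Formulation

Let $G$ be a connected $d$-regular simple graph on the sensors $\{1,\ldots,N\}$, with $d\ge3$. The object starts at a uniformly random vertex $X_1$. At each step it stays with probability $h\in[0,1)$ and moves to each neighbor with probability $p=(1-h)/d$. We write $P$ for its transition matrix.

Given the trajectory, the readings $Y_t^i\in\{0,1\}$ are independent. A reading equals 1 with probability $\eta$ if $X_t=i$ and with probability $\xi$ otherwise, where $0<\xi<\eta\le1$. The *record* of sensor $i$ is $Y^i_{1:T}$. A learner knows $d,h,\eta,\xi$, which are fixed as $N\to\infty$, and must find the edges of $G$. Constants $c,C>0$ do not depend on $N$ or $T$.

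Let $Q$ be the law of the readings when there is no object. Under $Q$, the likelihood ratios

$$\omega_t(i)=\Big(\frac\eta\xi\Big)^{Y_t^i}\Big(\frac{1-\eta}{1-\xi}\Big)^{1-Y_t^i}$$

are independent, with mean 1 and variance

$$\chi=\frac{(\eta-\xi)^2}{\xi(1-\xi)}.$$

*Definition 1:* Let $\Gamma$ be an infinite, connected, vertex-transitive $d$-regular graph with root $o$ and transition matrix $P_\Gamma$. Its *collision operator* is

$$K_\Gamma=\sum_{n\ge1}P_\Gamma^n\circ P_\Gamma^n,$$

where $\circ$ is the entrywise product. Let $\kappa_1=\sum_{n\ge1}P_\Gamma^{2n}(o,o)$ be its row sum, and let $\kappa_2\le\kappa_1$ be its norm on $\ell^2$. Define

$$\chi_s=1/\kappa_1,\qquad \chi_c=1/\kappa_2,$$

with $1/\infty=0$.

A sequence of graphs is *locally $\Gamma$* if, for each fixed $R$ and all large $N$, every rooted ball of radius $R$ is isomorphic to the corresponding ball of $\Gamma$.

*Definition 2:* A *Ramanujan family* is a sequence of connected, vertex-transitive $d$-regular graphs whose girth tends to infinity and whose adjacency eigenvalues other than $d$ have modulus at most $2\sqrt{d-1}$.

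Such families exist whenever $d-1$ is a prime power [16], [17]. They are locally the $d$-regular tree, and their thresholds always refer to this tree. They satisfy

$$\|P^n-N^{-1}\mathbf 1\mathbf 1^\top\|\le\rho^n,\qquad \rho=h+2p\sqrt{d-1}<1,\tag{1}$$

where $\|\cdot\|$ is the spectral norm. In particular, their diameter is $O(\log N)$.

In the lower bounds, the learner is given a map of the passages. Only the assignment of sensors to vertices of the map is unknown.

## III. Learning Algorithms

Let $u_t(i)=Y_t^i-\xi$. A *predictor* $f$ is a nonnegative function of $\ell$ consecutive vectors of readings, and $f_t$ denotes its value on $Y_{t-\ell:t-1}$. It should be large when the object is about to be at a given sensor $i$. For $i\ne j$, define the score

$$s(f,i,j)=\sum_{t=\ell+1}^{T-1}\big[f_t\,u_t(i)u_{t+1}(j)-bf_t^2\big].\tag{2}$$

Both algorithms compare scores with a threshold $\tau$. The parameters $\ell,b,\tau$ and the radius $R$ used below are specified in Appendix A.

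### A. Local Search

Let $U$ be the ball of radius $R$ about $o$ in $\Gamma$, and let $W$ be the walk on $\Gamma$ with $W_0=o$. For each injection $\gamma:U\to\{1,\ldots,N\}$,

1. compute, by the forward recursion on $U$,
$$f_t^\gamma=E_W\Big[\mathbb I(W_1,\ldots,W_\ell\in U)\prod_{n=1}^\ell\omega_{t-n}(\gamma(W_n))\Big];$$
2. for each neighbor $x$ of $o$, declare $\{\gamma(o),\gamma(x)\}$ an edge if $s(f^\gamma,\gamma(o),\gamma(x))>\tau$.

Each test uses the records of $|U|$ sensors. When $\ell=0$, the search reduces to pairwise correlation.

### B. Global Search

The global search is a tournament of tests, in the manner of [18]. Edges are counted as ordered pairs.

1. For each $d$-regular graph $G'$ on the sensors and each $i$, compute $f_t^{G',i}=E_W\prod_{n=1}^\ell\omega_{t-n}(W_n)$, where $W$ is the walk on $G'$ with $W_0=i$.
2. Say that $G'$ *refutes* $G''\neq G'$ if the average of $s(f^{G',i},i,j)$ over $(i,j)\in E(G')\setminus E(G'')$ exceeds $\tau$.
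3. Return a graph that is not refuted.

### C. Guarantees

*Theorem 1 (Upper Bounds):* Suppose that the graphs $G$ are locally $\Gamma$ and have diameter $O(\sqrt N)$. In each of the following cases, $G$ is recovered exactly with probability $1-o(1)$, for suitable constants $C,\epsilon>0$.

(a) For any $\chi>0$, by pairwise correlation with $T=\lceil CN^2\log N\rceil$.

(b) For $\chi>\chi_s$, by the global search with $T=\lceil N^{2-\epsilon}\rceil$.

(c) For $\chi>\chi_c$, by the local search with $T=\lceil N^{2-\epsilon}\rceil$. Here $R$ is constant and $\ell=O(\log N)$, so the running time is polynomial.

Part (c) uses the rare periods during which the object lingers in one ball. The next two sections show that its hypothesis is sharp for Ramanujan families.

## IV. Learning from Local Records

A *district* is a fixed set $S$ of vertices of the map. A learner for $S$ is told which sensors lie in $S$ and receives their complete records. The assignment of these sensors to the vertices of $S$ is uniformly random. There is no limit on computation.

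*Theorem 2 (Districts):* Consider a Ramanujan family, and let $\theta\in(0,1]$ satisfy

$$\chi\big((1-\theta)\kappa_2+\theta\kappa_1\big)<1.\tag{3}$$

For all large $N$, all $T$, and all districts with $|S|\le\theta N$, the density $\Lambda_S$ of the records at the vertices of $S$ with respect to $Q$ satisfies

$$\log E_Q\Lambda_S^2\le CT|S|/N^2.\tag{4}$$

If a learner for $S$ outputs at most $d|S|$ pairs, the expected number of true edges among them is at most $C(1+T|S|/N^2)$.

Suppose that $T=o(N^2)$. If $\chi<\chi_c$, then (3) holds for some $\theta>0$. The records of a bounded district are then asymptotically indistinguishable from noise. A growing district of size at most $\theta N$ finds only $o(|S|)$ edges. If $\chi<\chi_s$, we may take $\theta=1$, so even a learner holding every record fails.

## V. Learning from Statistical Queries

When $\chi_s<\chi<\chi_c$, Theorem 2 leaves open the use of a base station that collects all the records. We now bound the work of a base station that uses them through averages over time windows.

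*Definition 3:* A *statistical query* is a function $\phi$ from the readings of all sensors over $L$ consecutive steps to $[-1,1]$. An *oracle of size $T$* may answer with any $v$ such that

$$|v-E\phi|\le\sqrt{\operatorname{Var}(\phi)/T}+1/T,\tag{5}$$

where the mean and variance are those under the true graph. Queries may be adaptive and randomized.

This is a variance-sensitive form of the oracle in [11]. It has the accuracy of an average over $T$ independent windows. Baum-Welch training on windows, with its averages supplied by the oracle, makes $O(N^2)$ queries per iteration.

*Theorem 3 (Queries):* Consider a Ramanujan family with a uniformly random assignment of sensors to vertices.

(a) Suppose that $\chi<\chi_c$. Fix $\epsilon\in(0,1)$, and let $T\le N^{2-\epsilon}$ and $L=N^{o(1)}$. There is an oracle of size $T$ with the following property. Any learner that makes at most $\exp(N^{\epsilon/2})$ queries and outputs at most $dN$ pairs finds at most $\log N$ true edges, with probability $1-o(1)$.

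(b) Suppose that $\chi>\chi_c$. For some $\epsilon>0$, polynomially many queries with $L=O(\log N)$ recover $G$ from any oracle of size $N^{2-\epsilon}$, for all large $N$.

Part (a) uses no complexity assumption. As usual for statistical queries, however, the oracle chooses its errors within (5). The theorem does not cover every polynomial-time algorithm with access to the raw records.

## VI. Evaluating the Thresholds

*Corollary 1:* For the $d$-regular tree, $0<\chi_s<\chi_c<\infty$. If $h=0$, then $\chi_s=d-2$ and

$$\frac{2\sqrt{d-1}}{d^2}\le\frac1{\chi_c}\le\frac{2\sqrt{d-1}}{d^2}+\frac{2}{d(d-2)}.\tag{6}$$

*Proof:* The walk is transient, so $\kappa_1<\infty$. The adjacency operator $A_\Gamma$ has spectrum $[-2\sqrt{d-1},2\sqrt{d-1}]$ [14]. The first term of $K_\Gamma$ is $h^2I+p^2A_\Gamma$. Its norm $h^2+2p^2\sqrt{d-1}$ is less than its row sum $h^2+dp^2$. Every other term is nonnegative and has norm at most its row sum. For $h=0$, the return probability is $1/(d-1)$, so $\kappa_1=1/(d-2)$. The terms after the first then have total row sum $1/(d-2)-1/d$. □

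A nonnegative kernel on the tree that depends only on distance has norm equal to its sum against the spherical function at the edge of the spectrum [19]. With $|x|$ denoting distance from $o$, this gives

$$\frac1{\chi_c}=\sum_{n\ge1}\sum_xP_\Gamma^n(o,x)^2\Big(1+\frac{d-2}{d}|x|\Big)(d-1)^{-|x|/2}.$$

For example, take $d=6$ and $h=0$. Then $\chi_s=4$, and (6) gives $\chi_c>4.8$. Numerical summation gives $\chi_c\approx5.45$. Sensors with $\eta=.75$ and $\xi=.1$ have $\chi\approx4.69$ and lie between the thresholds.

The toroidal grid, which is used in the simulations of [1], has no such gap.

*Corollary 2:* On square toroidal grids, for every $\eta>\xi>0$, there is an $\epsilon>0$ such that the graph is learned in polynomial time from $\lceil N^{2-\epsilon}\rceil$ steps, with probability $1-o(1)$.

*Proof:* Here $\Gamma=\mathbb Z^2$. Testing finite truncations of $K_\Gamma$ on indicators of large squares gives $\kappa_2=\kappa_1$. This is infinite because $P_\Gamma^{2n}(o,o)\ge c/n$. Apply Theorem 1(c). □

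## VII. Conclusion

With false detections, learning the input of the tracking algorithm of [1] can take a quadratic number of steps, even at bounded degree. For Ramanujan families, we have determined when the exponent can be lowered by unrestricted learners, by districts, and by polynomially many statistical queries. Small districts and query learners have the same threshold, and it is strictly above the unrestricted one. We have not treated the boundary values $\chi=\chi_s$ and $\chi=\chi_c$, or found the best polynomial-time exponent above $\chi_c$.

## Appendix

### A. Proof of Theorem 1

We begin with two concentration bounds. Write $\Delta=\eta-\xi$.

*Lemma 1:* Let $D$ be a set of ordered pairs of distinct sensors in which each sensor occurs at most $2d$ times. Give each $e\in D$ a predictor $f^e$, and put

$$M=\sum_{e=(i,j)\in D}\sum_tf_t^e\big[u_t(i)u_{t+1}(j)-\Delta^2\mathbb I(X_t=i,X_{t+1}=j)\big]$$

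and $V=\sum_e\sum_t(f_t^e)^2$. For either sign and all $b,x>0$,

$$\Pr(\pm M-bV\ge x)\le e^{-2bx/d}.$$

*Proof:* Condition on the whole trajectory. The variables $\tilde u_t(i)=u_t(i)-\Delta\mathbb I(X_t=i)$ are independent and centered, and each lies in an interval of length 1. The bracket equals

$$u_t(i)\tilde u_{t+1}(j)+\Delta\mathbb I(X_{t+1}=j)\tilde u_t(i).$$

Hence $M=\sum_{t,i}a_t(i)\tilde u_t(i)$, where $a_t(i)$ is determined by readings before time $t$. Each $a_t(i)$ is a sum of at most $2d$ terms. Each $f_t^e$ occurs twice in total, with multipliers of modulus at most 1. Thus $\sum a_t(i)^2\le4dV$.

Hoeffding's lemma, applied successively in time, gives $E\exp(\pm\lambda M-\lambda^2dV/2)\le1$. Take $\lambda=2b/d$ and apply Markov's inequality. □

Let $H$ be the largest expected hitting time in $G$. The expected return time to a vertex is $N$, so its expected hitting time from a neighbor is at most $N/p$. The diameter assumption therefore gives $H=O(N^{3/2})$.

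*Lemma 2:* Let $\psi_t\in[0,B]$ be a fixed function of the positions and readings at times $t,\ldots,t+w-1$, with mean $\mu>0$. Put $n=\lceil2H+wB/\mu\rceil$. There are absolute constants $c_0,C_0>0$ such that, for $T\ge10n$,

$$c_0T\mu\le\sum_{t=1}^{T-w+1}\psi_t\le C_0T\mu$$

with probability at least $1-3e^{-c_0T/n}$.

*Proof:* Let $g(x)$ be the expected time to hit $v$ from $x$. Then $Pg-g=N\mathbb I(\cdot=v)-1$. Summing over time shows that, from any start, the expected number of visits to $v$ in $n$ steps lies between $(n-H)/N$ and $(n+H)/N$.

Let $\Sigma$ be the sum of $\psi_t$ over a block of $n$ consecutive indices. Conditionally on the history before the block, we obtain $E\Sigma\ge(n-H)\mu\ge n\mu/2$.

Now condition on the history through the end of window $t$. The terms of the block with index at least $t$ have total conditional mean at most

$$wB+(n+H)\mu\le3n\mu.$$

Following Kac's moment argument, we bound $\Sigma^k$ by $k!$ times the sum over ordered indices, and repeatedly sum out the last index. This gives $E\Sigma^k\le k!(3n\mu)^k$. Hence $Z=\Sigma/(3n\mu)$ satisfies, given the history before the block,

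$$Ee^{Z/2}\le2,\qquad Ee^{-Z/12}\le1-\frac{EZ}{12}+\frac{EZ^2}{288}\le1-\frac1{144}.$$

Since $n\ge w$, alternate blocks use disjoint times, and these bounds multiply. The sum of $Z$ over $J$ alternate blocks exceeds $4J$ with probability at most $e^{-J}$. It is below $J/24$ with probability at most $e^{-J/288}$. Apply the first bound to both the odd and the even blocks, completing the last block if necessary. Apply the second to the complete odd blocks. □

*Choice of predictors.* Call $f$ *correct for $i$* if it is $f^{G,i}$, or if it is $f^\gamma$ for a rooted isomorphism $\gamma$ from $U$ onto the ball about $i$. Put $m=E_Qf^2$. In case (a), take $R=1$ and $\ell=0$, so that $m=1$. In cases (b) and (c), we claim that $\ell$ and $\epsilon\in(0,1/10]$ can be chosen so that, for large $N$, every correct predictor satisfies

$$m\ge N^{2\epsilon},\qquad \max(\eta/\xi,d+1)^\ell\le N^{1/10}.\tag{7}$$

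For (c), let $P_U$ be the restriction of $P_\Gamma$ to $U$, and put $\tilde K=\sum_{n=1}^kP_U^n\circ P_U^n$. By monotone convergence, its largest eigenvalue $\lambda$ tends to $\kappa_2$ as $k,R\to\infty$. Fix $k,R$ with $\chi\lambda>1$. The Perron eigenvector is positive, so $(\tilde K^r\mathbf 1)(o)\ge c\lambda^r$ for all $r$.

For two independent walks from $o$,

$$m=E\Big[\mathbb I(W_{1:\ell},W'_{1:\ell}\text{ lie in }U)\prod_{n=1}^\ell\big(1+\chi\mathbb I(W_n=W'_n)\big)\Big].$$

Expand the product. Keep only the terms indexed by times $0=t_0<t_1<\cdots<t_r=\ell$ whose gaps are all at most $k$. Summed over $\ell\le rk$, these terms give $\chi^r(\tilde K^r\mathbf 1)(o)$. Some $\ell\le rk$ therefore has

$$m\ge c(\chi\lambda)^r/(rk).$$

Taking $r=\lfloor a\log N\rfloor$ with a small constant $a>0$ proves (7).

For (b), set $R=1$ and fix $k$ with $\chi\sum_{n=1}^kP_\Gamma^{2n}(o,o)>1$. Use the same expansion for unrestricted walks on $G$. For $n\le k$ and large $N$, every row of $P^n\circ P^n$ sums to $P_\Gamma^{2n}(o,o)$. The retained terms are therefore independent of $i$, and their sum over $\ell$ is $\big(\chi\sum_{n=1}^kP_\Gamma^{2n}(o,o)\big)^r$. So a single $\ell$ gives (7) for all $i$.

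*Moments in the presence of the object.* In every case, $f\le N^{1/10}$ and $f$ depends on at most $N^{1/10}$ sensors. The object visits these sensors during the window with probability at most $\ell N^{-9/10}$. If it does not, their readings have law $Q$. Thus, for large $N$,

$$m/2\le Ef_t^2\le2m.\tag{8}$$

By reversibility, $f_t^{G,i}$ is the density of $Y_{t-\ell:t-1}$ given $X_t=i$, with respect to $Q$. A correct predictor for $i$ is at most $f^{G,i}$ pointwise. Hence, for a neighbor $j$ of $i$,

$$E\big[f_t\mathbb I(X_t=i,X_{t+1}=j)\big]=\frac pNE_Q[f f^{G,i}]\ge\frac{pm}N.\tag{9}$$

*True edges pass.* Set

$$b=\frac{c_0\Delta^2p}{8C_0N},\qquad \tau=\frac{d(|U|+5)\log N}{2b}=O(N\log N).$$

Apply Lemma 2 to the functions in (8) and (9). In both cases $n=O(N^{3/2})$. Apply Lemma 1 to each single edge, with the negative sign and $x=\tau$. With probability $1-o(1)$, every true edge, paired with one fixed correct predictor, satisfies

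$$s(f,i,j)\ge\frac{c_0\Delta^2pTm}{N}-4bC_0Tm-\tau=\frac{c_0\Delta^2pTm}{2N}-\tau.$$

This exceeds $\tau$ once $Tm\ge CN^2\log N$, which holds in all three cases.

*False edges fail.* For a non-edge, the indicator in Lemma 1 vanishes. A local test of a non-edge therefore passes with probability at most $N^{-|U|-5}$. There are at most $dN^{|U|}$ tests, which proves (a) and (c).

At most $N^{4z}$ graphs $G'$ have $|E(G')\setminus E(G)|=z$, since $z$ ordered pairs are added and $z$ are removed. By Lemma 1, each refutes $G$ with probability at most $N^{-5z}$. Summing over $z\ge1$ shows that $G$ is unrefuted with probability $1-o(1)$. Since all its edges pass, $G$ refutes every other graph. This proves (b). □

### B. Proof of Theorem 2

The following two lemmas are also used for Theorem 3. A subscript $S$ denotes a principal submatrix.

*Lemma 3:* In a Ramanujan family, fix $k$ and put $K=\sum_{n=1}^kP^n\circ P^n$. For large $N$ and every $S$,

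$$\|K_S\|\le\kappa_2+(\kappa_1-\kappa_2)|S|/N.$$

*Proof:* Suppose that the girth exceeds $2k$. Then $K(x,y)$ is the same function of distance as on the tree. For $r\le k$, the distance-$r$ matrix counts non-backtracking walks of length $r$. It is therefore a polynomial in the adjacency matrix $A$ that depends only on $d$ and $r$. Hence $K=q(A)$ for a polynomial $q$ such that $q(A_\Gamma)$ is the corresponding truncation of $K_\Gamma$.

It follows that $|q|\le\kappa_2$ on the spectrum of $A_\Gamma$, which contains every nontrivial eigenvalue of $A$. Also, $q(d)$ is the row sum of $K$, so $q(d)\le\kappa_1$. A unit vector $x$ supported on $S$ has squared projection at most $|S|/N$ onto the constants. This gives the stated bound on $x^\top Kx$. Since $K_S$ is symmetric and nonnegative, its norm is its largest eigenvalue. □

*Lemma 4:* Let $A$ be a doubly stochastic $n\times n$ matrix. Let $B$ have entries in $[0,1]$ with sum at most $\beta n$. For a uniform permutation $\pi$, the sum $Z=\sum_{x\ne y}A(x,y)B(\pi x,\pi y)$ satisfies $E2^{Z/3}\le e^{4\beta}$.

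*Proof:* By Birkhoff's theorem, $A$ is a convex combination of permutation matrices. The off-diagonal entries of a permutation matrix split into three matchings. By convexity, it suffices to show that $E2^{Z'}\le e^{4\beta}$, where $Z'$ is the sum of $B(\pi x,\pi y)$ over one matching.

A matching has at most $n/2$ pairs. Use $2^z\le1+z$ on $[0,1]$, expand the resulting product, and use $n(n-1)\cdots(n-2j+1)\ge(n/e)^{2j}$. This gives

$$E2^{Z'}\le\sum_{j\ge0}\frac{(n/2)^j}{j!}\,\frac{(\beta n)^j}{(n/e)^{2j}}=e^{\beta e^2/2}\le e^{4\beta}.\qquad\square$$

To prove (4), let $X,X'$ be independent stationary walks on the map, and put $D_n=(P^n\circ P^n)_S$. Then

$$\begin{aligned}E_Q\Lambda_S^2&=E\prod_{t=1}^T\big(1+\chi\mathbb I(X_t=X'_t\in S)\big)\\&=1+\frac1{N^2}\sum_{r\ge1}\chi^r\sum_{t_1<\cdots<t_r}\mathbf 1^\top D_{t_2-t_1}\cdots D_{t_r-t_{r-1}}\mathbf 1.\end{aligned}\tag{10}$$

Put $F_n=D_n$ for $n\le k$. For $n>k$, let $F_n$ be the entrywise absolute value of $D_n-N^{-2}\mathbf 1\mathbf 1^\top$. By (1), the latter has row sums at most $\rho^{2n}+2\rho^n/\sqrt N\le3\rho^n$. Lemma 3 and (3) allow us to fix $k$ so that $F=\sum_nF_n$ satisfies $\chi\|F\|\le1-c$.

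Substitute the entrywise bound $D_n\le F_n+N^{-2}\mathbf 1\mathbf 1^\top$ into (10) and expand. Each rank-one factor cuts a term into consecutive clusters of times, and each cluster carries its own factor $N^{-2}$. The total weight of the clusters with a given starting time is at most

$$w=N^{-2}\sum_{r\ge1}\chi^r\,\mathbf 1^\top F^{r-1}\mathbf 1\le C|S|/N^2.$$

Summing over the sets of starting times gives $E_Q\Lambda_S^2\le(1+w)^T$, which proves (4).

For the last assertion, let $A$ be the adjacency matrix of $S$ divided by $d$, made doubly stochastic by adding diagonal entries. Let $B$ be the symmetric indicator of the output pairs, and let $\pi$ be the assignment. The variable $Z$ of Lemma 4 is then $2/d$ times the number of correct pairs.

Consider the reference law under which the records have law $Q$ and are independent of $\pi$. Under it, Lemma 4 gives $E2^{Z/3}\le e^{8d}$. The relative entropy of the true joint law with respect to the reference law is

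$$E_Q[\Lambda_S\log\Lambda_S]\le\log E_Q\Lambda_S^2.$$

The variational inequality for relative entropy now gives

$$\tfrac13(\log2)\,EZ\le8d+CT|S|/N^2.\qquad\square$$

### C. Proof of Theorem 3

Let $P$ be the transition matrix of the map. An assignment $\sigma$ gives the chain $P_\sigma(i,j)=P(\sigma i,\sigma j)$. Let $\Lambda_\sigma$ be the density of one window with respect to $Q$, and let $\bar\Lambda$ be its average over $\sigma$. Write $E_\sigma$ and $\bar E$ for the corresponding expectations, and $\|\cdot\|_Q$ for the norm of $L^2(Q)$.

For (a), we show that $\bar E\phi$ is a valid answer to any given query for almost every $\sigma$.

*Step 1: Correlation of two assignments.* The inner product $E_Q[\Lambda_\sigma\Lambda_{\sigma'}]$ depends only on $\pi=\sigma'\sigma^{-1}$. Call it $M(\pi)$. It is given by the second line of (10), with times at most $L$ and with $D_n=P^n\circ P_\pi^n$.

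By vertex transitivity, the diagonal of $D_n$ is a constant that does not depend on $\pi$. So $M(\pi)=M_0+M_1(\pi)$, where the constant $M_0$ collects the terms that use only diagonal entries, and

$$0\le M_1(\pi)\le(1+\chi)^L.$$

Write $F=\sum_{1\le n<L}D_n=aI+F'$, where $F'$ has zero diagonal, and put $Z(\pi)=\mathbf 1^\top F'\mathbf 1$. For uniform $\pi$, Lemma 4 with $A=B=P^n$ and convexity give

$$E2^{Z/(3L)}\le e^4.\tag{11}$$

We claim that, for large $N$,

$$Z(\pi)\le N^{3/4}\quad\text{implies}\quad M_1(\pi)\le CLZ(\pi)/N^2.\tag{12}$$

By Cauchy-Schwarz and (1), the row sums of $D_n$ are at most $\rho^{2n}+1/N$. Thus $F$ has bounded row sums. For fixed $k$, its terms with $n>k$ have total norm at most $\rho^{2k}/(1-\rho^2)+L/N$.

The sum of its remaining terms has all nonzero entries at least a constant $c_k>0$. Let $S$ be the set of rows in which this sum has a nonzero off-diagonal entry. Then $|S|\le Z/c_k=o(N)$. The sum is block diagonal, with one block on $S$ and all other blocks of size one. Entrywise,

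$$D_n\le\tfrac12\big(P^n\circ P^n+P_\pi^n\circ P_\pi^n\big).$$

Lemma 3, applied to both labelings, bounds the norm of every block by $\kappa_2+o(1)$. Since $\chi\kappa_2<1$, a sufficiently large fixed $k$ gives $\chi a\le\chi\|F\|\le1-c$.

Put $\mathcal R=(I-\chi F)^{-1}$ and $r_0=(1-\chi a)^{-1}$. There are at most $L$ choices of $t_1$, so

$$M_1\le\chi LN^{-2}\,\mathbf 1^\top(\mathcal R-r_0I)\mathbf 1.$$

The resolvent identity gives

$$\mathcal R-r_0I=\chi r_0^2F'+\chi^2r_0^2F'\mathcal RF'.$$

Here $r_0$ and $\|\mathcal R\|$ are at most $1/c$, and $\|F'\mathbf 1\|_2^2\le\|F'\mathbf 1\|_\infty Z\le CZ$. This proves (12).

*Step 2: A fixed function distinguishes few assignments.* Put $\alpha=\exp(-2N^{\epsilon/2})$. Let $\mathcal A$ be a set of assignments of probability at least $\alpha$, and let $\Lambda_{\mathcal A}$ be the average of $\Lambda_\sigma$ over $\mathcal A$. The inner product $E_Q[\Lambda_\sigma\bar\Lambda]$ is the same for all $\sigma$ and is at least $M_0$. Therefore

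$$\|\Lambda_{\mathcal A}-\bar\Lambda\|_Q^2\le E\big[M_1(\sigma'\sigma^{-1})\mid\sigma,\sigma'\in\mathcal A\big].$$

Under this conditioning, $\sigma'\sigma^{-1}$ has density at most $1/\alpha$ with respect to the uniform law. By (11) and Jensen's inequality, the conditional mean of $Z$ is at most $3L\log_2(e^4/\alpha)$. Using (12) when $Z\le N^{3/4}$ and (11) otherwise, we obtain

$$\|\Lambda_{\mathcal A}-\bar\Lambda\|_Q^2\le\frac{CL^2N^{\epsilon/2}}{N^2}+\frac{e^4(1+\chi)^L}{\alpha}\,2^{-N^{3/4}/(3L)}=:\zeta^2.$$

Since $L=N^{o(1)}$ and $\epsilon<1$, we have $\zeta^2T\to0$. For every fixed function $\psi$ of a window, it follows that

$$\Pr_\sigma\big(|E_\sigma\psi-\bar E\psi|>\zeta\|\psi\|_Q\big)\le2\alpha.\tag{13}$$

Otherwise, the deviations of one sign would form a set $\mathcal A$ that contradicts the Cauchy-Schwarz inequality.

*Step 3: The average density is rarely small.* We show that, for large $N$,

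$$Q(\bar\Lambda<1/2)\le N^{-2}.\tag{14}$$

Let $n_0=\lfloor\log N/(10\log(\eta/\xi))\rfloor$. For a set $B$ of at most $n_0$ times, put $\Omega_B(i)=\prod_{t\in B}\omega_t(i)$. Under $Q$, these variables are independent over $i$, have mean 1, and lie in $[0,N^{1/10}]$. By Hoeffding's inequality, their average over $i$ is at least $1-N^{-1/4}$ for every such $B$, except with probability $2^L\exp(-2N^{3/10})\le N^{-2}$. Fix readings for which all these bounds hold.

Consider a path on the map that visits no vertex more than $n_0$ times. Its likelihood ratio is a product of at most $L$ factors $\Omega_B(i)$, one for each vertex visited. Under a uniform assignment, the labels $i$ are drawn without replacement. Averaging over them one at a time shows that the mean of the product is at least

$$(1-N^{-1/4}-LN^{-9/10})^L=1-o(1).$$

It remains to check that such paths have probability $1-o(1)$. Let $V$ count the returns to the starting vertex within $L$ steps, and put $g=1/(1-\rho)$. By (1), $\sum_{n=1}^LP^n(x,x)\le g$, so $E\binom Vj\le g^j$. Hence $E(1+1/(2g))^V\le2$. Some vertex is therefore visited more than $n_0$ times with probability at most $2L(1+1/(2g))^{-n_0}=o(1)$. This proves (14).

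*Step 4: The oracle.* Given a query $\phi$, put $\psi=\phi-\bar E\phi$ and $s=\|\psi\|_Q$. Since $|\psi|\le2$, (14) gives $\bar E\psi^2\ge s^2/2-2N^{-2}$. Apply (13) to $\psi$ and $\psi^2$. Outside a set of assignments of probability at most $4\alpha$,

$$|E_\sigma\phi-\bar E\phi|\le\zeta s,\qquad \operatorname{Var}_\sigma\phi\ge s^2/2-2N^{-2}-2\zeta s-\zeta^2s^2.$$

Let $N$ be large. If $s\le T^{-1/2}$, then $\zeta s\le1/T$. If $s>T^{-1/2}$, then $\operatorname{Var}_\sigma\phi\ge s^2/4$, and so $\zeta s\le\sqrt{\operatorname{Var}_\sigma\phi/T}$. In both cases $\bar E\phi$ satisfies (5).

Let the oracle answer $\bar E\phi$ whenever this is valid, and $E_\sigma\phi$ otherwise. Fix the learner's random choices and consider the run in which every answer is $\bar E\phi$. Its queries and output do not depend on $\sigma$. The actual run coincides with it except with probability $4\alpha\exp(N^{\epsilon/2})=o(1)$. By Lemma 4 and Markov's inequality, a fixed list of at most $dN$ pairs contains more than $\log N$ true edges with probability $o(1)$. This proves (a).

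For (b), take the parameters of Theorem 1(c). For each local test, query $N^{-1/10}f_t^\gamma u_t(i)u_{t+1}(j)$ and multiply the answer by $N^{1/10}$. The value $m=E_Q(f^\gamma)^2$ is the same for every injection $\gamma$, and the proof of (8) applies to all of them. By (7), each rescaled answer has error at most

$$\sqrt{2m/T}+N^{1/10}/T=o(m/N).$$

The exact value is $\Delta^2E[f_t^\gamma\mathbb I(X_t=i,X_{t+1}=j)]$. It is zero for a non-edge. By (9), it is at least $\Delta^2pm/N$ for an edge with a correct predictor. Accepting the pairs for which some answer exceeds $\Delta^2pm/(2N)$ recovers $G$. □
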